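# Random-walk domination in large graphs: a short proof by counting walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu, Huang and Cheng posed two problems of placing $k$ targets in a graph so that short random walks find them. Their main result is that both objectives are nondecreasing and submodular, that the greedy algorithm has ratio $1-1/e$, and that a fast greedy algorithm on one stored sample of walks has ratio $1-1/e-\epsilon$. We prove all of this in about a page, using no cited theorem. Both objectives are the total weight of the walks that meet the target set, which gives the first two claims. The third follows from a single one-sided comparison with an optimal set, without showing that any estimate is accurate. The proof uses $O(\log n)$ walks per node for fixed $\epsilon$, and we show that the algorithm needs this many. We then obtain strictly linear time by a deterministic variant.

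## 1. Introduction

Why does a greedy choice of $k$ nodes intercept random walks almost as well as the best choice? And why does this remain true when every round reuses the same few sampled walks? These questions underlie the random-walk domination problems of Li, Yu, Huang and Cheng [8], which model the placement of items, advertisements and peer-to-peer resources. Both have short answers once the objectives are written as sums over walks. All our references to [8] are to its arXiv version.

### 1.1 Motivation

**Repairing the submodularity proofs:** The two objectives receive unrelated proofs in [8], one through a recursion for hitting times and one through a product formula for hitting probabilities. The conclusions are true, but each proof uses an identity that fails on a graph with at most three nodes (see Appendix).

**Justifying the reuse of samples:** The ratio $1-1/e-\epsilon$ is asserted in [8] for a suitable, unspecified sample size. The sampling lemmas there concern a set fixed in advance, and their additive error can exceed the optimum. They do not apply to the algorithm's output, which depends on the sample.

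### 1.2 Our main contributions

We prove the main result of [8] for both problems. It has three parts.

- **(A)** The objective is nondecreasing, submodular and zero on the empty set (Theorem 3.1).
- **(B)** The greedy algorithm has ratio $1-1/e$ (Lemma 3.1).
- **(C)** With $R$ stored walks of length $L$ from each of the $n$ nodes, the approximate greedy algorithm takes $O(kRLn)$ time and, for suitable $R$, has ratio $1-1/e-\epsilon$ (Theorem 3.2).

We know of no complete proof in print. The shortest one we can assemble from the literature has three stages. It proves (A) by writing the payoff of a sample path as a maximum [1, 4, 7]. It obtains (B) from the general theorem on submodular maximization [11]. For (C), it uses both Chernoff tails to estimate every feasible set accurately, and then transfers the greedy bound through these estimates [14].

In our proof, one identity covers both objectives and their sampled versions. Part (A) is read off from it, and (B) is a pigeonhole argument. For (C) we drop the estimation stage altogether: a poor set can be returned only if one sum with negative mean turns out nonnegative. The only probabilistic tools are Markov's inequality and the union bound.

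For (A) alone, the known pathwise argument is already nearly as short as ours, and we claim no new idea there. The simplification lies in (C) and in the proof as a whole.

The time $O(kRLn)$ is called linear in [8], where $R$ is regarded as a constant. We show that no constant $R$ gives the stated ratio on all graphs (Theorem 4.1). To establish the linear-time claim in this strict sense too, we give a different rule for evaluating gains (Theorem 4.2). Neither theorem is needed for (A)–(C).

After reviewing earlier work, we state the problems in Section 2 and prove (A)–(C) in Section 3. Section 4 treats linear time, and Section 5 concludes.

### 1.3 Related work

Locating facilities so as to intercept weighted paths goes back to Berman, Larson and Fouska [2]. Proving submodularity for each random outcome and then averaging is the method of Kempe, Kleinberg and Tardos [6], and Leskovec et al. [7] applied it to detection times. For hitting times, Mavroforakis, Mathioudakis and Gionis [9] sum tail probabilities and compare the events of visiting a node while avoiding a set. Our proof of Theorem 3.1 is a compressed form of that idea. Clark et al. [4] treat general stopping times, and Allagan, Pereyra and Massey [1, Theorem 4.1] give a short pathwise proof for discounted hitting. Mo et al. [10] study a weighted version of random-walk domination.

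The greedy bound is due to Nemhauser, Wolsey and Fisher [11]. Lemma 3.1 is its standard proof for coverage functions; see Hochbaum and Pathria [5]. Greedy coverage of a fixed sample was analyzed for influence maximization by Borgs et al. [3] and by Tang, Xiao and Shi [14]. The closest argument to our Theorem 3.2 is that of Tang, Shi and Xiao [13], who bound the upper tails of poor sets and, separately, the lower tail of the optimum. We merge these two steps by applying the classical exponential-moment method to a difference, as is customary for excess losses in learning theory. The sparse dynamic program behind Theorem 4.2 borrows the rounding idea that Sarlós et al. [12] used for personalized PageRank.

## 2. Problems statement

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges and no isolated node. Fix integers $L\ge1$ and $1\le k\le n$. A random walk moves from $u$ to each neighbor $v$ with probability $p_{uv}=1/d_u$, where $d_u$ is the degree of $u$. Write $(Z_u^0,\dots,Z_u^L)$ for the $L$-length random walk with $Z_u^0=u$.

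A walk *meets* a set $S\subseteq V$ if one of its nodes lies in $S$, and otherwise it *misses* $S$. Let $T_{uS}^L$ be the first time at which the walk from $u$ is in $S$, or $L$ if it misses $S$. Put $h_{uS}^L=\mathbb E[T_{uS}^L]$. Let $X_{uS}^L$ be the indicator that this walk meets $S$.

### 2.1 The random-walk domination problems

**Problem (1):** Subject to $|S|\le k$, maximize
$$F_1(S)=nL-\sum_{u\in V\setminus S}h_{uS}^L=\sum_{u\in V}\mathbb E[L-T_{uS}^L].$$
The two expressions agree because $T_{uS}^L=0$ for $u\in S$.

**Problem (2):** Subject to $|S|\le k$, maximize
$$F_2(S)=\sum_{u\in V}\mathbb E[X_{uS}^L].$$

We treat the two problems together. Let $F$ be either objective and $\mathrm{OPT}$ its optimal value. The *gain* of a node $v$ is $\sigma_v(S)=F(S\cup\{v\})-F(S)$. We write $c=1-1/e$. Running times count arithmetic operations, with $G$ stored in adjacency arrays.

## 3. The algorithms

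We first express $F$ as a weight of walks and analyze the greedy algorithm. We then apply the same analysis to sampled walks.

### 3.1 Submodularity and greedy algorithm

**Definition 3.1:** Put $\Lambda=\{0,\dots,L-1\}$ for Problem (1) and $\Lambda=\{L\}$ for Problem (2). A walk $W=(w_0,\dots,w_\ell)$ has length $\ell$ and *weight* $\prod_{i=1}^{\ell}p_{w_{i-1}w_i}$. We write $\mu[\,\cdots]$ for the total weight of the walks that have length in $\Lambda$ and satisfy the condition in brackets.

Thus the weight of $W$ is the probability that the random walk from $w_0$ begins with $W$. The next theorem contains Theorems 3.1 and 3.2 of [8], in whose statements "non-increasing" is a misprint for "nondecreasing".

**Theorem 3.1:** *For both problems,*
$$F(S)=\mu[\,W\text{ meets }S\,].\tag{1}$$
*Hence $F(\emptyset)=0$, and $\sigma_v(S)\ge\sigma_v(S')\ge0$ whenever $S\subseteq S'$. That is, $F$ is nondecreasing and submodular.*

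**Proof:** The variable $L-T_{uS}^L$ in Problem (1), and $X_{uS}^L$ in Problem (2), counts the $\ell\in\Lambda$ for which the prefix $(Z_u^0,\dots,Z_u^\ell)$ meets $S$. Taking expectations and summing over $u$ gives (1). Therefore
$$\sigma_v(S)=\mu[\,W\text{ contains }v\text{ and misses }S\,],$$
which is nonnegative and can only decrease as $S$ grows. ∎

**Example 3.1:** Consider Problem (1) with $L=2$ on the path $a,w,b$. The walks $(a)$, $(w)$, $(b)$, $(a,w)$, $(b,w)$ have weight $1$, and $(w,a)$, $(w,b)$ have weight $1/2$. So $F_1(\{w\})=4$ and $F_1(\{a\})=5/2$.

> **Algorithm 1: The greedy algorithm for a set function $f$**
>
> 1. Start with $S=\emptyset$.
> 2. Repeat $k$ times: add to $S$ a node $v\notin S$ maximizing $f(S\cup\{v\})-f(S)$.
> 3. Return $S$.

Part (B) is the case $f=F$, $\gamma=0$ of the following lemma. Positive $\gamma$ is used only for Theorem 4.2.

**Lemma 3.1:** *Give finitely many walks nonnegative weights, and let $f(S)$ be the weight of those that meet $S$. Suppose that each round of Algorithm 1 adds a node whose gain is within $\gamma\ge0$ of the largest. Then the output $\hat S$ satisfies $f(\hat S)\ge c\,f(S^*)-k\gamma$ for every set $S^*$ of at most $k$ nodes.*

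**Proof:** Let $S$ be the current set and $\Delta=f(S^*)-f(S)$ the current gap. The walks that meet $S^*$ and miss $S$ weigh at least $\Delta$. Each contains a node of $S^*$, so the largest gain is at least $\Delta/k$. The next gap is therefore at most $(1-1/k)\Delta+\gamma$. After $k$ rounds the gap is at most $(1-1/k)^kf(S^*)+k\gamma\le f(S^*)/e+k\gamma$. ∎

**Complexity analysis:** Let $Q$ be the matrix $(p_{uv})$ restricted to $V\setminus S$. The walks of length $\ell$ weigh $n$ in total, and those that miss $S$ weigh $\mathbf 1^{\top}Q^\ell\mathbf 1$. By (1), one value of $F$ costs $O(mL)$ time, so Algorithm 1 runs on $F$ in $O(knmL)$ time.

### 3.2 Approximate greedy algorithm

> **Algorithm 2: The approximate greedy algorithm**
>
> 1. Sample $R$ walks of length $L$ from every node, all independently.
> 2. For each sampled walk $Z$ and each $\ell\in\Lambda$, give weight $1/R$ to the prefix of $Z$ of length $\ell$. Let $\hat F(S)$ be the total weight of the prefixes that meet $S$.
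> 3. Return the output $\hat S$ of Algorithm 1 on $\hat F$.

This is Algorithm 6 of [8], where the gains of $\hat F$ are computed through an inverted index.

**Complexity analysis:** A direct scan achieves the same bounds as the index. For Problem (1), a sampled walk with truncated hitting time $T$ adds $(T-t)/R$ to the gain of each node that it first visits at a time $t<T$. For Problem (2), a sampled walk that misses $S$ adds $1/R$ to the gain of each of its distinct nodes. Repeated visits are detected by stamping each node with the current round and walk. A round thus costs $O(nRL)$, so the total time is $O(kRLn)$ and the space is $O(nRL+m)$.

**Theorem 3.2:** *Let $0<\epsilon,\delta<1$ and $R\ge8\epsilon^{-2}\ln(n/\delta)$. For both problems, Algorithm 2 returns a set with $F(\hat S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$ with probability at least $1-\delta$.*

**Proof:** For a sampled walk $Z$, let $x_Z(S)\in[0,1]$ be the fraction of its $|\Lambda|$ weighted prefixes that meet $S$. Then $\sum_Zx_Z(S)=R\hat F(S)/|\Lambda|$, and by (1) this sum has mean $RF(S)/|\Lambda|$.

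Fix an optimal set $S^*$ of exactly $k$ nodes and put $M=R\cdot\mathrm{OPT}/|\Lambda|$. The $Rk$ walks that start in $S^*$ have $x_Z(S^*)=1$, so $M\ge Rk$.

Now fix a set $S$ of $k$ nodes with $F(S)<(c-\epsilon)\mathrm{OPT}$, and let
$$Y_Z=x_Z(S)-c\,x_Z(S^*).$$
These variables are independent, lie in $[-1,1]$, and satisfy $Y_Z^2\le|Y_Z|\le x_Z(S)+x_Z(S^*)$. Hence
$$\sum_Z\mathbb E[Y_Z]\le-\epsilon M,\qquad\sum_Z\mathbb E[Y_Z^2]\le2M.$$
By Lemma 3.1 applied to $\hat F$, the event $\hat S=S$ forces $\sum_ZY_Z\ge0$. We use Markov's inequality, then $e^y\le1+y+y^2$ for $|y|\le1$, then $1+z\le e^z$:
$$\Pr[\hat S=S]\le\prod_Z\mathbb E\big[e^{\epsilon Y_Z/4}\big]\le\exp\Big(-\frac{\epsilon^2M}{4}+\frac{2\epsilon^2M}{16}\Big)=e^{-\epsilon^2M/8}\le\Big(\frac\delta n\Big)^k.$$
There are at most $n^k$ such sets $S$, so the failure probability is at most $\delta^k\le\delta$. ∎

This completes the proof of (A)–(C). The sample size depends on neither $k$ nor $L$. The three proofs hold for any stochastic matrix $(p_{uv})$, so they also cover directed and weighted graphs.

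## 4. Scalability

For fixed $k$, $L$, $\epsilon$ and $\delta$, Theorem 3.2 gives running time $O(n\log n)$. We show that the logarithm is inherent in Algorithm 2, and then avoid it by other means.

### 4.1 Effect of parameter $R$

**Theorem 4.1:** *Let $G$ be the disjoint union of a star with four leaves and $N$ copies of $K_6$. Let $k=1$, with $L=2$ for Problem (1) and $L=1$ for Problem (2). If $R\le\frac15\log_5N$, then with probability at least $1-1/e$ Algorithm 2 returns a set of value at most $\mathrm{OPT}/2$.*

**Proof:** See Appendix. ∎

Since $1/2<1-1/e-0.1$, the order $\log n$ in Theorem 3.2 is optimal for fixed $\epsilon\le0.1$ and $\delta\le1/2$. This is a worst-case statement, and it does not conflict with the experiments in [8].

### 4.2 A linear-time greedy algorithm

Counting the visits to a node is easy. It overstates the gain only because walks return, and return probabilities are needed only to a small additive error. This leads to a deterministic algorithm.

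**Theorem 4.2:** *For both problems and $0<\epsilon<1$, a set of $k$ nodes of value at least $(1-1/e-\epsilon)\,\mathrm{OPT}$ can be found deterministically in $O(k^2L^4m/\epsilon)$ time and $O(m+kL^3n/\epsilon)$ space.*

**Proof:** See Appendix. ∎

For fixed $k$, $L$ and $\epsilon$, both bounds are linear in the size of the graph.

## 5. Conclusions

The two random-walk domination problems are one coverage problem, posed on walks of length less than $L$ or of length exactly $L$. This identity, a pigeonhole step and one exponential moment prove the main result of [8], with an explicit sample size of optimal order in $n$.

Two questions remain. We have not tried to optimize the factor $k^2L^4$ in Theorem 4.2, and it would be useful to know how far it can be lowered. We have also run no experiments, so the practical merit of the deterministic algorithm is untested.

## Appendix

**Proof of Theorem 4.1:** Let $A_v$ be the number of sampled walks whose first step goes to $v$. Then $\hat F(\{v\})$ equals $2+A_v/R$ in Problem (1) and $1+A_v/R$ in Problem (2). So the algorithm returns a node maximizing $A_v$.

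The mean of $A_v/R$ is $4$ at the center of the star and $1$ at a clique node. A clique node therefore achieves at most $3/6$ of the optimum in Problem (1), and at most $2/5$ in Problem (2).

Every star node has $A_v\le4R$. Mark one node in each clique. A marked node has $A_v=5R$ with probability $5^{-5R}\ge1/N$, independently across cliques. With probability at least $1-(1-1/N)^N\ge1-1/e$ this happens in some clique, and then a clique node is returned. ∎

**Proof of Theorem 4.2:** Fix the current set $S$, and let $Q$ be $(p_{uv})$ restricted to $V\setminus S$. For $v\notin S$, define three total weights of walks that miss $S$:

- $a_i(v)=(\mathbf 1^{\top}Q^i)_v$, for the walks of length $i$ that end at $v$;
- $b_j(v)=(Q^j\mathbf 1)_v\le1$, for the walks of length $j$ that start at $v$;
- $r_t(v)$, for the walks of length $t\ge1$ from $v$ to $v$ with no visit to $v$ in between.

A walk that contains $v$ has exactly one more visit to $v$ than it has pairs of consecutive visits. Cutting the walk at a visit, or at such a pair, gives
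$$\sigma_v(S)=\sum_{i+j\in\Lambda}a_i(v)\,b_j(v)\;-\sum_{i+t+j\in\Lambda}a_i(v)\,r_t(v)\,b_j(v),\tag{2}$$
where $i,j\ge0$ and $t\ge1$. All the vectors $a_i$ and $b_j$ can be computed in $O(mL)$ time.

*Approximating the returns.* Let $\Phi_t(u,v)$ be the weight of the walks of length $t$ from $u$ that miss $S$ and first visit $v$ at time $t$. Then $\Phi_0=I$. For $t\ge1$, splitting off the first step shows that $Q\Phi_{t-1}$ has diagonal $r_t$ and off-diagonal part $\Phi_t$.

Put $\eta=\epsilon/(kL^3)$. Run this recursion for $t\le L$, but after each step replace by zero the off-diagonal entries smaller than $\eta$. Call the results $\tilde\Phi_t$ and $\tilde r_t$. The matrix $Q$ is nonnegative with row sums at most $1$, so induction gives, entrywise,
$$0\le\Phi_t-\tilde\Phi_t\le t\eta,\qquad0\le r_t-\tilde r_t\le L\eta.$$

*The ratio.* Let $\tilde\sigma_v$ be (2) with $\tilde r_t$ in place of $r_t$. In each round we add a node maximizing $\tilde\sigma_v$.

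For each $\ell\in\Lambda$ there are at most $L^2$ triples with $i+t+j=\ell$. For each of them, $a_i(v)\le\sum_u\Pr[Z_u^i=v]$, which is at most the weight of all walks of length $\ell$ that contain $v$. Summing over $\ell$ and using (1),
$$0\le\tilde\sigma_v-\sigma_v(S)\le L\eta\cdot L^2F(\{v\})\le\epsilon\,\mathrm{OPT}/k.$$
Lemma 3.1 with $\gamma=\epsilon\,\mathrm{OPT}/k$ gives the stated ratio.

*The cost.* Since $0\le\tilde\Phi_t\le Q^t$, each row of $\tilde\Phi_t$ sums to at most $1$ and so has at most $1/\eta$ nonzero entries. We store the rows as lists. Row $u$ of $Q\tilde\Phi_{t-1}$ can then be accumulated in a reusable scratch array, and pruned, in $O(d_u/\eta)$ time. The recursion thus costs $O(Lm/\eta)$ per round.

Evaluating (2) at all nodes costs a further $O(nL^3)$. As $n\le2m$, the $k$ rounds take $O(k^2L^4m/\epsilon)$ time. We keep only the graph, two pruned matrices and $O(L)$ vectors, which gives the space bound. ∎

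**The two identities used in [8]:** The proof of Theorem 3.1 there equates $\sigma_u(S)-\sigma_u(T)$ with $\sum_{w\in T\setminus S}(h^L_{wS}-h^L_{w,S\cup\{u\}})$. On a single edge $\{a,b\}$ with $L=2$, $S=\emptyset$, $T=\{a\}$ and $u=b$, these quantities are $2$ and $1$.

The proof of Theorem 3.2 there takes the probability of meeting $S$ from $w$ to be $1-\prod_{v\in S}(1-p^L_{wv})$, where $p^L_{wv}$ is the probability of meeting $\{v\}$. On the path $a,w,b$ with $L=1$ and $S=\{a,b\}$, the probability is $1$ and the formula gives $3/4$.
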